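\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\ell_{\min}}
\DeclareMathOperator{\re}{Re}

\title{Dimension-Free Mixture Density Estimation\\ with Measurement Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the estimation of a density, observed with additive errors, by a mixture of $W$ known densities. Under a cumulative coherence condition, Yang, Zhang, Wei and Zhang gave an $L_2$ oracle inequality with remainder of order $s\log(W/\delta)/n$, where $s$ is the number of active components and $1-\delta$ is the confidence level. We remove both $s$ and $\log W$, under a weaker condition. A weighted Lasso with new data-dependent weights has remainder of order $\log(1/\delta)/n$, which is optimal, and its leading constant can be arbitrarily close to one. The target need not be a mixture. The errors are handled by corrected scores. For separated translates of an infinitely divisible kernel, we construct such scores for bounded errors of unknown law whenever the associated L\'evy process has bounded variation. On a one-dimensional lattice, this condition is also necessary for a dimension-free parametric rate.
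\end{abstract}

\section{Introduction}

Mixture models are a standard description of heterogeneous and multi-modal data, see \cite{McL}. One way to avoid choosing the number of components is to fix a large dictionary of densities $h_1,\dots,h_W$ and to estimate only the weights. The fit is then a convex program, and the statistical question is how much one pays for a large dictionary.

For the $L_2$ loss, \cite{BTWB} showed that an $\ell_1$ penalty competes with every incoherent combination of $s$ components at a cost of order $s\log W/n$. \cite{BLR} obtained related bounds for the Dantzig selector. \cite{DS} proved oracle inequalities of this order, with leading constant one, for the Kullback--Leibler loss. Aggregation rates that are optimal for the worst dictionary are given by \cite{Bel} and \cite{CLMQZ}. Weights adapted to the variances appear in \cite{BTWB}, in \cite{BLR} and, for Poisson data, in \cite{JRRSW}. They can reduce the dependence on $s$, but the resulting bounds keep a factor $\log W$ and a second-order term proportional to $s$.

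In practice the sample is often contaminated, and one observes $X_i=Z_i+\varepsilon_i$ instead of $Z_i$. For a known error law, \cite{PR} and \cite{Pen} apply the Lasso after inverting each dictionary element. \cite{YZWZ} propose an Elastic-net estimator that does not use the error law. Their main result (their Theorem 1) is an oracle inequality. For components of comparable height and width, it requires the cumulative coherence $\rho_*$ to be at most of order $s^{-1/2}$, and its remainder is of order $s\log(W/\delta)/n$. Its proof uses an unbiasedness identity that excludes nonzero independent errors, see Section~\ref{sec:uncorr}.

We improve this theorem in three ways. The coherence condition is relaxed to $\rho_*\le1/2$. The remainder becomes $\log(1/\delta)/n$, whatever $s$ and $W$ are. Finally, nonzero errors are allowed, including in some models errors of unknown law. For components with disjoint supports and no errors, the rate $1/n$ is the classical rate for a multinomial vector. Our point is that it persists under overlap, misspecification and measurement error, even if the inactive part of the dictionary is arbitrarily redundant. To our knowledge, no such oracle inequality was previously available.

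Section~\ref{sec:est} defines the model and the estimator. Section~\ref{sec:main} gives the weights, the oracle inequalities and the results for unknown error laws. Section~\ref{sec:sum} is a summary, and the proofs are collected in the Appendix.

\section{Density Estimation}\label{sec:est}

\subsection{Mixture models and corrected scores}

Let $(Z_i,\varepsilon_i)$, $i\le n$, be independent copies of a pair $(Z,\varepsilon)$ of vectors in $\R^d$. We observe $X_i=Z_i+\varepsilon_i$. The density $h$ of $Z$ and the known probability densities $h_1,\dots,h_W$ belong to $L_2$, with norm $\|\cdot\|$ and inner product $\ip\cdot\cdot$. Put $h_\beta=\sum_j\beta_jh_j$. We write $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $C$ is a numerical constant that may change from line to line.

In the spirit of \cite{Nak} and \cite{Pen}, we work with \emph{corrected scores} $\psi_j$.
\begin{itemize}
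\item (A.1): there are known functions $\psi_j$ and constants $L_j\ge\|h_j\|^2$ with $|\psi_j|\le L_j$ and $E\psi_j(X)=\ip{h_j}{h}$.
\item (A.2): there are known envelopes $\bar h_j\in L_2$ with $\bar h_j\ge h_j$ and $E|\psi_j(X)|\le\ip{\bar h_j}{h}$.
\end{itemize}
For nonnegative scores, (A.2) follows from (A.1), and we always take $\bar h_j=h_j$ in this case.

Without errors, a bounded dictionary has the scores $\psi_j=h_j$, with $L_j=\|h_j\|_\infty$. If $h_j$ is the $N(\theta_j,\sigma_j^2)$ density and $\varepsilon\sim N(0,\sigma^2)$ is independent of $Z$, with $\sigma<\sigma_j$, then $\psi_j$ is the $N(\theta_j,\sigma_j^2-\sigma^2)$ density. For independent Laplace errors of scale $b$ and smooth components, take $\psi_j=h_j-b^2h_j''$ and $\bar h_j(z)=E|\psi_j(z+\varepsilon)|$. Scores that do not depend on the error law are constructed in Section~\ref{sec:blind}.

\subsection{Estimation with measurement errors}

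Let $\B$ be either the orthant $[0,\infty)^W$ or the probability simplex. Given weights $\omega_j\ge0$, let
\begin{equation}\label{eq:est}
\hat\beta\in\arg\min_{\beta\in\B}\Big\{\|h_\beta\|^2-\frac2n\sum_{i=1}^n\sum_{j=1}^W\beta_j\psi_j(X_i)+2\sum_{j=1}^W\omega_j\beta_j\Big\}.
\end{equation}
This is a convex quadratic program. A minimizer exists because $\|h_\beta\|^2\ge\sum_j\beta_j^2\|h_j\|^2$ on $\B$. Our results hold for every minimizer.

\subsection{The scores cannot be left uncorrected}\label{sec:uncorr}

The proof of Lemma 3 in \cite{YZWZ} replaces $\ip{h_j}{h}$ by $Eh_j(X)$. This is (A.1) with $\psi_j=h_j$, so our results apply whenever that step is valid. However, suppose that $h$ is a mixture of the $h_j$ and that $\varepsilon$ is independent of $Z$. The identity then gives $Eh(X)=\|h\|^2$, so
\[
E\|h(\cdot+\varepsilon)-h\|^2=2\|h\|^2-2Eh(X)=0 .
\]
A density has no nonzero period, hence $\varepsilon=0$ almost surely. This is why we allow $\psi_j\ne h_j$.

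\section{Dimension-Free Mixture Density Estimation}\label{sec:main}

The main result is Theorem~\ref{th:1}. Theorem~\ref{th:2} is a companion for strongly overlapping dictionaries. Corollaries~\ref{co:1} and~\ref{co:2} specialize Theorem~\ref{th:1} to cumulative coherence, and Theorems~\ref{th:3} and~\ref{th:4} treat errors of unknown law.

\subsection{Data-dependent weights}

The factor $\log W$ arises when the weights must dominate all $W$ noise coordinates at once. We let some coordinates exceed their weights and bound the total squared excess, as in the risk analysis of soft thresholding \citep{DJ}. The key is that the expected squared excess of a rarely observed component is \emph{quadratic} in its mean count.

\begin{lemma}\label{le:1}
Let $Y_1,\dots,Y_n$ be i.i.d.\ in $[-1,1]$ and let $t\ge1$. Put $N=\sum_i|Y_i|$, $\mu=EN$ and $w=4\sqrt{Nt}+14t$. There is a random variable $D\ge0$ such that
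\begin{gather*}
\Big|\sum_i(Y_i-EY_i)\Big|\le w+2D,\qquad w\le4\sqrt{\mu t}+30t+D,\\
P(D>0)\le4e^{-t},\qquad ED^2\le4e^{-t}\min(\mu,\mu^2).
\end{gather*}
\end{lemma}

Let $\ell_j=L_j/\|h_j\|$ and $\lmin=\min_j\ell_j$. For $\delta\in(0,1)$ and numbers $q_j\ge1$ specified in each theorem, define
\begin{equation}\label{eq:w}
t_j=\log\frac8\delta+\log\min\Big\{W,\frac{q_j\ell_j^2}{\lmin^2}\Big\},\qquad
\omega_j=\frac4n\Big(L_jt_j\sum_{i=1}^n|\psi_j(X_i)|\Big)^{1/2}+\frac{14L_jt_j}{n}.
\end{equation}

\subsection{Non-asymptotic oracle inequalities}

For $\beta\in\B$ let $I(\beta)=\{j:\beta_j>0\}$. For $\beta\neq0$ let $\ell(\beta)$ and $t(\beta)$ be the maxima of $\ell_j$ and $t_j$ over $I(\beta)$. Let $\kappa(\beta)$ be the largest $\kappa\in[0,1]$ such that
\[
\|h_{\beta'}-h_\beta\|^2\ge\kappa\sum_j\|h_j\|^2(\beta_j'-\beta_j)^2\qquad\text{for all }\beta'\in\B .
\]
It is at least the smallest eigenvalue of the normalized Gram matrix. Because of the sign constraint, it can be positive when that matrix is singular. This effect is known from nonnegative least squares \citep{SH}.

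Fix a tuning parameter $\eta\in(0,1]$ and put
\[
\rho(i,j)=\frac{\ip{\bar h_i}{\bar h_j}}{\|h_i\|\|h_j\|},\qquad r_j=\sum_{i=1}^W\rho(i,j),\qquad
r(\beta)=\max_{i\in I(\beta)}\Big\{\sum_{j\in I(\beta)}\rho(i,j)+\eta\sum_{j\notin I(\beta)}\rho(i,j)\Big\}.
\]
Our remainder is
\[
\mathcal R(\beta)=\frac{r(\beta)\,\ell(\beta)\,t(\beta)}{\kappa(\beta)\,n}\sum_j\|h_j\|\beta_j .
\]
Since $\|h_j\|\le\ell_j$, the last sum is at most $\ell(\beta)$ for every probability vector, however large its support.

\begin{theorem}\label{th:1}
Assume (A.1) and (A.2), and take $q_j=r_j/\eta$ in \eqref{eq:w}. With probability at least $1-\delta$, the following holds for all nonzero $\beta\in\B$ with $\kappa=\kappa(\beta)>0$.

(a) We have
\[
\|h_{\hat\beta}-h\|^2+\frac\kappa2\sum_j\|h_j\|^2(\hat\beta_j-\beta_j)^2
\le\Big(1+\frac{C\eta}{\kappa}\Big)\|h_\beta-h\|^2+\frac{C}{\sqrt\eta}\,\mathcal R(\beta).
\]

(b) If the scores are nonnegative and $\B$ is the orthant, then also
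\[
\|h_{\hat\beta}-h\|^2\le\Big(1+\frac{C\eta}{\kappa}\Big)\Big\{\|h_\beta-h\|^2+C\,\mathcal R(\beta)\Big\}.
\]
\end{theorem}

The next inequality needs no envelopes and has leading constant one. Let $p_j=E|\psi_j(X)|/L_j$, and let $R\ge1$ be a known upper bound for $\sum_jp_j$. One choice is the overlap $R=\max\{1,\sup_x\sum_j|\psi_j(x)|/L_j\}$, which never exceeds $W$.

\begin{theorem}\label{th:2}
Assume (A.1) and take $q_j=R$ in \eqref{eq:w}. With probability at least $1-\delta$, for all $\beta\in\B$ with $\kappa=\kappa(\beta)>0$,
\[
\|h_{\hat\beta}-h\|^2+\frac\kappa2\sum_j\|h_j\|^2(\hat\beta_j-\beta_j)^2
\le\|h_\beta-h\|^2+\frac{C}{\kappa n}\Big\{\lmin^2+\sum_{j\in I(\beta)}\ell_j^2t_j\Big(p_j+\frac{t_j}{n}\Big)\Big\}.
\]
\end{theorem}

\noindent\textbf{Remark:} Let $s=|I(\beta)|\ge1$. If $s\,t(\beta)\le n$, this remainder is at most $C\ell(\beta)^2\min(s,R)\,t(\beta)/(\kappa n)$. So $R$ replaces $W$ in the logarithm and also caps $s$. For components of equal norm and $n\ge\log(8W/\delta)$, the remainder is never larger in order than that of the minimal eigenvalue inequality of \citet[Theorem 2]{YZWZ}.

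\medskip
Let $\rho_*(\beta)$ be the sum of $\rho(i,j)$ over the unordered pairs $\{i,j\}$, $i\ne j$, that meet $I(\beta)$. For nonnegative scores this is the cumulative local coherence of \cite{BTWB} and \cite{YZWZ}, with the support listed first, as their proofs require.

\begin{corollary}\label{co:1}
In Theorem~\ref{th:1}, let the scores be nonnegative and let $\B$ be the orthant. With probability at least $1-\delta$, every probability vector $\beta$ with $\rho_*(\beta)\le1/2$ satisfies
\begin{equation}\label{eq:cor}
\|h_{\hat\beta}-h\|^2\le(1+C\eta)\|h_\beta-h\|^2+\frac{C\ell(\beta)^2}{n}\log\Big(\frac8\delta\min\Big\{W,\frac{\ell(\beta)}{\eta\,\lmin}\Big\}\Big).
\end{equation}
\end{corollary}

\begin{corollary}\label{co:2}
In Theorem~\ref{th:1}, let the scores be nonnegative, let $\B$ be the simplex and let $\eta=1$. If $h=h_{\beta^*}$ with $\beta^*\in\B$ and $\rho_*(\beta^*)\le1/2$, then with probability at least $1-\delta$,
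\[
\sum_j|\hat\beta_j-\beta_j^*|\le C\ell(\beta^*)\Big(\frac1n\log\frac{8\ell(\beta^*)}{\delta\,\lmin}\sum_{j\in I(\beta^*)}\|h_j\|^{-2}\Big)^{1/2}.
\]
\end{corollary}

In our notation, the hypothesis of \citet[Theorem 1]{YZWZ} implies
\[
\rho_*(\beta)\le\frac{\lmin}{12\,\ell(\beta)\sqrt s},
\qquad\text{and their remainder is at least}\qquad
\frac{576\,\ell(\beta)^2\,s\log(2W/\delta)}{n}.
\]
Thus \eqref{eq:cor} covers every mixture that they cover, with a remainder bounded independently of $s$ and $W$. Taking $\eta=1/n$ and using $\|h_\beta-h\|^2\le\ell(\beta)^2+\|h\|^2$ gives leading constant exactly one, with a remainder of order $\log(n/\delta)/n$. Corollary~\ref{co:2} replaces their $\ell_1$ rate $s\sqrt{\log W/n}$ by $\sqrt{s/n}$. For discrete mixtures, \cite{BBSW} obtain this rate for the maximum likelihood estimator up to logarithmic factors, under different conditions.

Theorem~\ref{th:1} itself does not require $\rho_*$ to be small. Take unit-variance Gaussian components on a grid of any fixed spacing, with Gaussian errors of known variance below one. The $r_j$ are bounded, and the Gram matrix is Toeplitz with a continuous positive symbol. So all mixtures are estimated at the rate $\log(1/\delta)/n$, uniformly in $W$. There is no conflict with the lower bounds of \cite{DS}, whose dictionaries have $r_j$ of order $W$.

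\medskip
\noindent\textbf{Remark (optimality):} Take any dictionary and any known error law, with $\varepsilon$ independent of $Z$, and let $e^{-n}\le4\delta<1$. Give $h_1,h_2$ the weights $(\frac12,\frac12)$ or $(\frac12+\alpha,\frac12-\alpha)$, where $4n\alpha^2=\log\frac1{4\delta}$. By data processing, the Kullback--Leibler divergence between the two samples is at most $4n\alpha^2$. Any test therefore errs with probability at least $\frac14e^{-4n\alpha^2}=\delta$ under one of them \citep[Theorem 2.2]{Tsy}. So every estimator $\hat h$ satisfies, for one of these mixtures,
\[
P\Big(\|\hat h-h\|^2\ge\frac{\|h_1-h_2\|^2}{16n}\log\frac1{4\delta}\Big)\ge\delta .
\]
The dependence of \eqref{eq:cor} on $n$ and $\delta$ is therefore optimal.

\subsection{Measurement errors of unknown law}\label{sec:blind}

We now use no knowledge of the error law except a bound on its support, and no auxiliary sample.
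\begin{itemize}
\item (A.3): $h_j=\phi(\cdot-\theta_j)$, where $\phi$ is an infinitely divisible density, $|\theta_i-\theta_j|\ge\Delta$ for $i\ne j$, and $\sum_jh_j\le M$. Moreover $Z=\Theta+\zeta$, where $P(\Theta=\theta_j)=\beta_j^*$ for a probability vector $\beta^*$, and $\zeta\sim\phi$ is independent of $(\Theta,\varepsilon)$. Finally $|\varepsilon|\le\sigma$, with $0<\sigma<\Delta/2$ known.
\end{itemize}
The error may be biased, and its law may depend on the component. The restriction $\sigma<\Delta/2$ is needed in this model, since otherwise two centres could be moved to their midpoint.

\medskip
\noindent\textbf{Condition (K):} $\phi$ has no Gaussian part, and its L\'evy measure $\nu$ satisfies $\int_{|x|\le1}|x|\,\nu(dx)<\infty$.

\medskip
This says that the L\'evy process generated by $\phi$ has bounded variation. For $d=1$ it is Krein's condition $\int(1+t^2)^{-1}\log|\hat\phi(t)|\,dt>-\infty$ on the characteristic function, because $\int(1-\cos tx)(1+t^2)^{-1}dt=\pi(1-e^{-|x|})$. It holds for Laplace, gamma and inverse Gaussian kernels, and for stable kernels of index below one. It fails for Gaussian, Cauchy, Student and logistic kernels.

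\begin{theorem}\label{th:3}
Assume (A.3) and (K). There are scores and envelopes, depending only on the dictionary, $\Delta$ and $\sigma$, that satisfy (A.1) and (A.2) for every $\beta^*$ and every admissible error law. With these scores and $\eta=1$, the estimator of Theorem~\ref{th:1} satisfies
\[
\|h_{\hat\beta}-h\|^2+|\hat\beta-\beta^*|^2\le C_0\,\frac{\log(8/\delta)}{n}
\]
with probability at least $1-\delta$, where $C_0$ depends only on $\phi,d,\Delta,\sigma$ and $M$.
\end{theorem}

\begin{theorem}\label{th:4}
Let $\phi\in L_2(\R)$ be an infinitely divisible density that violates (K), and let $\sigma,\Delta,A>0$. For all large $n$ there is an integer $J$ with the following property. For every estimator $\hat h$ there are a mixture $h$ of $\{\phi(\cdot-j\Delta):|j|\le J\}$ and a centred error independent of $Z$, with $|\varepsilon|\le\sigma$, such that
\[
P\big(\|\hat h-h\|^2\ge A/n\big)\ge1/3 .
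\]
If $\phi$ is Gaussian, one can take $J=1$ and replace $A/n$ by $n^{-c/\log\log n}$, where $c$ depends on $\phi,\sigma,\Delta$.
\end{theorem}

Hence, on a one-dimensional lattice with $\sum_j\phi(\cdot-j\Delta)$ bounded, the rate $1/n$ is attainable under (A.3), uniformly in $W$, if and only if (K) holds. For Gaussian components and unknown errors, no estimator achieves the rate $s\log W/n$, however small the coherence. The Gaussian statement is close to the lower bound of \cite{AT}, who perturb two components by different unknown laws. Here a single centred error law suffices.

\section{Summary and Discussions}\label{sec:sum}

For a well-conditioned dictionary of densities, the cost of $L_2$ estimation is controlled by the overlap of the components. It need not grow with their number or with the number of active ones. The same holds under measurement errors when corrected scores with bounded overlap exist.

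Our inequalities compare with nonnegative coefficient vectors only, and we have not optimized the numerical constants. We do not know whether the factors $1/\eta$ and $\ell(\beta)/\lmin$ inside the logarithm in \eqref{eq:cor} are necessary. It would also be interesting to find the analogue of Condition (K) for kernels that are not infinitely divisible.

\appendix
\section{Technical Details}

\subsection*{Proof of Lemma~\ref{le:1}}

The case $\mu=0$ is trivial. Let $S=\sum_i(Y_i-EY_i)$, $T=\max(|S|,|N-\mu|)$ and $D=(T-2\sqrt{\mu t}-5t)_+$. Since $\mu\le N+T$, we have $2\sqrt{\mu t}\le2\sqrt{Nt}+T/2+2t$. Inserting this in $T\le2\sqrt{\mu t}+5t+D$ gives $T\le w+2D$. Next, $N\le\mu+T\le(\sqrt\mu+3\sqrt t)^2+D$ and $4\sqrt{Dt}\le D+4t$. This gives the bound on $w$.

For the other two claims we use $1\{x>0\}\le e^{\lambda x}$ and $x_+^2\le\lambda^{-2}e^{\lambda x}$, valid for $\lambda>0$.

If $\mu\ge t$, take $\lambda=\sqrt{t/\mu}\le1$. As $e^x\le1+x+x^2$ on $[-1,1]$, each of the four variables $T'\in\{\pm S,\pm(N-\mu)\}$ has $Ee^{\lambda T'}\le e^{\lambda^2\mu}=e^t$. Thus $Ee^{\lambda(T-2\sqrt{\mu t})}\le4e^{-t}$, and both claims follow because $\lambda^{-2}\le\mu\le\mu^2$.

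If $\mu<t$, then $T\le N+t$, so $D\le(N-4t)_+$. Take $\lambda=\log(et/\mu)\ge1$. Then $Ee^{\lambda N}\le\exp(\mu e^\lambda)=e^{et}$, and
\[
Ee^{\lambda(N-4t)}\le(\mu/t)^{4t}e^{-(4-e)t}\le(\mu/t)^2e^{-t}\le e^{-t}\min(1,\mu,\mu^2).
\]
This completes the proof.

\subsection*{A preliminary lemma}

For $\beta\in\B$ write $B=\|h_\beta-h\|$ and
\[
a_j=\|h_j\|\beta_j,\qquad v_j=\|h_j\|(\hat\beta_j-\beta_j),\qquad m_j=\frac{E|\psi_j(X)|}{\|h_j\|},\qquad\lambda_j=\frac{\ell_jt_j}{n}.
\]
Define the deterministic quantity
\[
U=\sum_{j=1}^W\frac{\lmin^2}{q_j\ell_j^2}\min\Big(m_j^2,\frac{\ell_jm_j}{n}\Big).
\]

\begin{lemma}\label{le:2}
Under (A.1), with probability at least $1-\delta$, for all $\beta\in\B$,
\[
\|h_{\hat\beta}-h\|^2+\kappa(\beta)|v|^2\le B^2+\sum_{j\in I(\beta)}\big(16\sqrt{\lambda_jm_j}+120\lambda_j\big)\min(a_j,|v_j|)+8\sqrt U\,|v|.
\]
\end{lemma}

\subsection*{Proof of Lemma~\ref{le:2}}

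Apply Lemma~\ref{le:1} to $Y_i=\psi_j(X_i)/L_j$ with $t=t_j$, so that $\mu=nm_j/\ell_j$. Call the resulting variable $D_j$, and put
\[
u_j=\frac{\ell_jD_j}{n},\qquad\tilde\omega_j=\frac{\omega_j}{\|h_j\|},\qquad
\xi_j=\frac1{\|h_j\|}\Big(\frac1n\sum_i\psi_j(X_i)-\ip{h_j}{h}\Big).
\]
Then
\begin{equation}\label{eq:xi}
|\xi_j|\le\tilde\omega_j+2u_j,\qquad\tilde\omega_j\le4\sqrt{\lambda_jm_j}+30\lambda_j+u_j .
\end{equation}
By a union bound, with probability at least $1-\delta/2$ we have $u_j=0$ for all $j$ with $t_j=\log(8W/\delta)$. For the other indices, $4e^{-t_j}=\delta\lmin^2/(2q_j\ell_j^2)$, so the sum of their $Eu_j^2$ is at most $\delta U/2$. Markov's inequality now gives $|u|^2\le U$ with probability at least $1-\delta$.

The criterion in \eqref{eq:est} is quadratic and $\B$ is convex. Its value at $\beta$ therefore exceeds its minimum by at least $\|h_{\hat\beta}-h_\beta\|^2\ge\kappa(\beta)|v|^2$. Rearranging,
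\[
\|h_{\hat\beta}-h\|^2+\kappa(\beta)|v|^2\le B^2+2\sum_j(\xi_j-\tilde\omega_j)v_j
\le B^2+2\sum_j\tilde\omega_j(|v_j|-v_j)+4|u||v| .
\]
Since $\hat\beta_j\ge0$, we have $|v_j|-v_j\le2\min(a_j,|v_j|)$. The second inequality in \eqref{eq:xi} completes the proof.

\subsection*{Proof of Theorem~\ref{th:1}}

Work on the event of Lemma~\ref{le:2}. Write $I=I(\beta)$, $r=r(\beta)\ge1$, $\lambda=\ell(\beta)t(\beta)/n$ and $V=\lambda\sum_ja_j$. Then $\mathcal R(\beta)=rV/\kappa$ and $\lambda_j\le\lambda$ on $I$. Put
\[
e_j=\bar h_j/\|h_j\|,\qquad z_j=\ip{e_j}{h-h_\beta},\qquad\bar m_j=\sum_{i\in I}\rho(i,j)a_i .
\]
By (A.2), $m_j\le\bar m_j+z_j$.

We use Selberg's form of Bessel's inequality \citep{Bom}, whose proof is short. For any real $c_j$ we have $\|\sum_jc_je_j\|^2\le\sum_jr_jc_j^2$. Taking $c_j=z_j/r_j$ and applying the Cauchy--Schwarz inequality to $\ip{\sum_jc_je_j}{h-h_\beta}$ gives the first of the bounds
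\begin{equation}\label{eq:sel}
\sum_{j=1}^Wz_j^2/r_j\le B^2,\qquad\sum_{j\in I}z_j^2\le rB^2 .
\end{equation}
The second follows from the same argument applied to $(e_j)_{j\in I}$.

For each $j$, either $m_j\le2z_j$ or $m_j\le2\bar m_j$. Use the first entry of the minimum in $U$ in the former case, and the second entry in the latter. Since $r_j\ge1$, and $\eta r_i\le r$ for $i\in I$,
\[
U\le4\eta\sum_j\frac{z_j^2}{r_j}+\frac{2\eta\,\lmin}{n}\sum_j\bar m_j
\le4\eta B^2+\frac{2\lmin}{n}\sum_{i\in I}\eta r_ia_i\le4\eta B^2+2rV .
\]
Also $\sum_{j\in I}\lambda\bar m_j\le rV$, so $\sum_{j\in I}\sqrt{\lambda\bar m_j}\,|v_j|\le\sqrt{rV}\,|v|$. Lemma~\ref{le:2} now yields
\begin{equation}\label{eq:key}
\|h_{\hat\beta}-h\|^2+\kappa|v|^2\le B^2+C\big\{V+T+(\sqrt\eta\,B+\sqrt{rV})|v|\big\},
\end{equation}
where $T=\sum_{j\in I}\sqrt{\lambda(z_j)_+}\,\min(a_j,|v_j|)$.

\emph{Part (a).} By $\min(a_j,|v_j|)\le\sqrt{a_j|v_j|}$, two applications of the Cauchy--Schwarz inequality, and \eqref{eq:sel},
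\[
T\le\Big(V\sum_{j\in I}|z_j||v_j|\Big)^{1/2}\le\big(V\sqrt r\,B|v|\big)^{1/2}\le\sqrt{r/\eta}\;V+\sqrt\eta\,B|v| .
\]
Insert this in \eqref{eq:key} and use $x|v|\le\kappa|v|^2/2+x^2/(2\kappa)$. Since $\kappa\le1\le r$, part (a) follows.

\emph{Part (b).} We change the comparison point. For $K>0$, let $\tilde\beta$ minimize
\[
\|h_{\beta'}-h\|^2+2K\lambda\sum_j\|h_j\|\beta_j'
\]
over the nonnegative $\beta'$ supported in $I$. For any $\beta'\in\B$, the vector $\beta'-\tilde\beta$ is nonnegative outside $I$. Adding a small positive multiple of it to $\beta$ keeps us in the orthant, so $\kappa(\tilde\beta)\ge\kappa$. The derivation of \eqref{eq:key} therefore applies to $\tilde\beta$, with the same $I,r,\lambda,\kappa$. We mark the other quantities with a tilde.

Since $\bar h_j=h_j$, the first-order conditions for $\tilde\beta$ give $\tilde z_j\le K\lambda$ for $j\in I$. Hence $\tilde T\le\sqrt K\,\tilde V$. So \eqref{eq:key} gives, for a numerical constant $C_1\ge1$,
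\[
\|h_{\hat\beta}-h\|^2\le(1+C_1\eta/\kappa)\tilde B^2+C_1(r/\kappa+\sqrt K)\tilde V .
\]
Choose $K=C_1^2r/\kappa$. The last term is then at most $2K\tilde V$. By the definition of $\tilde\beta$,
\[
\tilde B^2+2K\tilde V\le B^2+2KV=B^2+2C_1^2\mathcal R(\beta).
\]
This completes the proof.

\subsection*{Proof of Theorem~\ref{th:2}}

Here $m_j=\ell_jp_j$, so $U\le\lmin^2\sum_jp_j/(Rn)\le\lmin^2/n$. By the Cauchy--Schwarz inequality, the right side in Lemma~\ref{le:2} is at most $B^2+x|v|$, where
\[
x^2=C\Big\{\frac{\lmin^2}{n}+\sum_{j\in I(\beta)}(\lambda_jm_j+\lambda_j^2)\Big\}.
\]
It remains to use $x|v|\le\kappa|v|^2/2+x^2/(2\kappa)$.

\subsection*{Proofs of Corollaries~\ref{co:1} and~\ref{co:2}}

For $\beta'\in\B$, the numbers $y_j=\|h_j\|(\beta_j'-\beta_j)$ can be negative only on $I(\beta)$. All $\rho(i,j)$ are nonnegative, and $2|y_iy_j|\le|y|^2$ for $i\ne j$. Therefore
\[
\|h_{\beta'}-h_\beta\|^2=|y|^2+2\sum_{i<j}\rho(i,j)y_iy_j\ge(1-\rho_*(\beta))|y|^2 ,
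\]
and $\kappa(\beta)\ge1/2$. Also $r(\beta)\le\max_{i\in I(\beta)}r_i\le3/2$, so $\mathcal R(\beta)\le3\ell(\beta)^2t(\beta)/n$. Finally, $t(\beta)$ is at most twice the logarithm in \eqref{eq:cor}. Corollary~\ref{co:1} follows from Theorem~\ref{th:1}(b).

For Corollary~\ref{co:2}, Theorem~\ref{th:1}(a) at $\beta=\beta^*$ gives $|v|^2\le C\mathcal R(\beta^*)$. On the simplex,
\[
\sum_j|\hat\beta_j-\beta_j^*|=2\sum_{j\in I(\beta^*)}(\beta_j^*-\hat\beta_j)_+\le2|v|\Big(\sum_{j\in I(\beta^*)}\|h_j\|^{-2}\Big)^{1/2}.
\]

\subsection*{Proof of Theorem~\ref{th:3}}

From now on constants may depend on $\phi,d,\Delta,\sigma,M$. We identify densities with measures and write $\hat f(t)=\int e^{it\cdot x}f(dx)$. Decompose $\phi=\phi_0*\phi_1$, where $\phi_1$ is compound Poisson with L\'evy measure $\nu_1=\nu|_{\{|x|>1\}}$. Let $\Lambda$ be the L\'evy exponent of $\phi_0$, so that $\hat\phi_0=e^{-\Lambda}$.

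\begin{lemma}\label{le:3}
Under (K), for every $b>0$ there is a finite signed measure $K$ such that $\varrho=K*\phi$ is a probability density supported in $\{|x|\le b\}$.
\end{lemma}

\begin{proof}
We use infinite convolutions of uniform laws, as in \cite{Ing}. Under (K), every derivative of $\Lambda$ of positive order is bounded. Moreover $\re\Lambda(t)\le\Lambda^*(|t|_\infty)$, where
\[
\Lambda^*(T)=\int_{|x|\le1}\min(2,dT^2|x|^2)\,\nu(dx).
\]
Put $N_k=\lceil\Lambda^*(2^{k+1})\rceil+(d+1)(k+1)$. Since $\sum_{k\ge0}2^{-k}\min(2,d4^{k+1}|x|^2)\le C|x|$, Condition (K) gives $\sum_k2^{-k}N_k<\infty$.

Let $\varrho_0$ be the convolution, over all $k\ge k_0$, of $N_k$ copies of the uniform law on $[-e2^{-k},e2^{-k}]^d$. Let $\varrho$ be its $(d+2)$-fold convolution power. For $k_0$ large, $\varrho$ is supported in $\{|x|\le b\}$. If $2^k\le|t|_\infty<2^{k+1}$ and $k\ge k_0$, then
\[
|\hat\varrho_0(t)|\le e^{-N_k}\le e^{-\re\Lambda(t)}|t|_\infty^{-d-1}.
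\]
The derivatives of $\hat\varrho_0$ are bounded. Hence the derivatives of $\hat\varrho_0^{\,d+2}e^{\Lambda}$ of order at most $d+1$ are bounded by $C|\hat\varrho_0|e^{\re\Lambda}$, which is integrable. So $\hat\varrho\,e^\Lambda=\hat K_0$ for a real function with $|K_0(x)|\le C(1+|x|)^{-d-1}$, and $K_0*\phi_0=\varrho$.

Finally, $\phi_1$ has the finite convolution inverse $K_1=e^{\nu_1(\R^d)}\sum_{k\ge0}(-\nu_1)^{*k}/k!$. Take $K=K_0*K_1$.
\end{proof}

Fix $b<\Delta/2-\sigma$, and let $\|K\|_1\ge1$ be the total variation of $K$. Define
\[
\chi_k(x)=\int1\{|x+y-\theta_k|<\Delta/2\}\,K(dy),\qquad
\bar\chi_k(x)=\int1\{|x+y-\theta_k|<\Delta\}\,|K|(dy).
\]
Separation gives $\sum_k|\chi_k|\le\|K\|_1$, and a volume comparison gives $\sum_k\bar\chi_k\le3^d\|K\|_1$. Also $\int\bar\chi_k\le C$ and $|\chi_k(X)|\le\bar\chi_k(Z)$. Integrating out $\zeta$ and using $\sigma+b<\Delta/2$,
\[
E[\chi_k(X)\mid\Theta,\varepsilon]=\int1\{|\Theta+\varepsilon+y-\theta_k|<\Delta/2\}\,\varrho(y)\,dy=1\{\Theta=\theta_k\}.
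\]
So $E\chi_k(X)=\beta_k^*$ for every admissible error law. It follows that (A.1) and (A.2) hold with
\[
\psi_j=\sum_k\ip{h_j}{h_k}\chi_k,\qquad\bar h_j=h_j+\sum_k\ip{h_j}{h_k}\bar\chi_k,\qquad L_j=\|K\|_1\|\phi\|^2 .
\]
All $\ell_j$ are equal. Since $\sum_j\ip{h_j}{h_k}\le M$, we have $\sum_i\bar h_i\le C$ and $\int\bar h_j\le C$. Hence $r_j\le C$.

The functions $K*h_j=\varrho(\cdot-\theta_j)$ have disjoint supports. By Young's inequality, for all $y\in\R^W$,
\[
\|\varrho\|\,|y|=\|K*h_y\|\le\|K\|_1\|h_y\| .
\]
Thus $\kappa(\beta^*)\ge\|\varrho\|^2/(\|K\|_1\|\phi\|)^2>0$. Theorem~\ref{th:1}(a) at $\beta=\beta^*$ completes the proof.

\subsection*{Proof of Theorem~\ref{th:4}}

We use two published results.
\begin{enumerate}
\item An infinitely divisible law with compactly supported L\'evy measure has all moments. On $\R$, a law violating (K) has support $\R$. See \citet[Theorems 25.3 and 24.10]{Sato}. Both facts apply to $\phi_0$.
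\item Let $H\ge0$ be uniformly continuous on $\R$, with $\int H(t)(1+t^2)^{-1}dt=\infty$. If a finite complex measure $\mu$ satisfies $\int e^Hd|\mu|<\infty$ and $\hat\mu$ vanishes on an interval, then $\mu=0$. See \citet[Theorem 63]{dB}.
\end{enumerate}

\begin{lemma}\label{le:4}
Suppose that (K) fails. Let $\Psi$ be a function with $\int_u^{u+1}|\Psi|=O(1+u^2)$, let $\varphi$ be smooth with compact support, and put $S=\phi_0*\varphi$. If $\Gamma(u)=\int\Psi(u+y)S(y)\,dy$ vanishes on an interval, then $\Gamma\equiv0$.
\end{lemma}

\begin{proof}
Let $\gamma\ge0$ be the Gaussian variance of $\phi$, and put $m_k=\gamma+\int_{|x|\le2^{-k}}x^2\nu(dx)$. As (K) fails, $\sum_k2^km_k=\infty$. On each interval $[2^k,2^{k+1}]$, $k\ge1$, let $H$ be the symmetric tent function of height $\min(2^k,4^km_{k+2}/12)$. Put $H=0$ elsewhere. Then $H$ is Lipschitz and $\int H(t)(1+t^2)^{-1}dt=\infty$.

If $t\in[2^k,2^{k+1}]$ and $|y+t|\le1$, then $2^{k-1}\le|y|\le2^{k+2}$. Since $1-\cos x\ge x^2/3$ on $[-1,1]$, we get $\re\Lambda(y)\ge y^2m_{k+2}/3$. Hence, for all real $t$,
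\begin{equation}\label{eq:H}
\re\Lambda(y)\ge H(t)\qquad\text{whenever }|y+t|\le1 .
\end{equation}

Take a nonzero Schwartz function $\Phi$ with $\hat\Phi$ supported in $[-1,1]$. Both $S$ and $\Phi\Gamma$ are Schwartz functions, and
\[
\widehat{\Phi\Gamma}(t)=\int\Psi S_t,\qquad S_t=S*(e^{it\cdot}\Phi),\qquad
\hat S_t(y)=e^{-\Lambda(y)}\hat\varphi(y)\hat\Phi(y+t).
\]
The derivatives of $\Lambda$ of positive order grow at most linearly, and $\hat\varphi$ is a Schwartz function. By \eqref{eq:H}, every Schwartz seminorm of $\hat S_t$, and hence of $S_t$, is $O((1+t^2)^{-1}e^{-H(t)})$. As $\Psi$ is a tempered distribution, $\int e^H|\widehat{\Phi\Gamma}|<\infty$. De Branges's theorem gives $\Phi\Gamma=0$. The zeros of the entire function $\Phi$ are isolated, so $\Gamma\equiv0$.
\end{proof}

We show that a change of the weights can be imitated by a change of the error law. This is the usual zero-information argument of semiparametric theory, see \cite{vdV}.

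\emph{Step 1: a reference mixture.} Let $Q$ be uniform on $[-\sigma,\sigma]$ and let $\tau$ be uniform on $\{-\Delta,\Delta\}$. Let $\Pi$ be the law with masses proportional to $(1+|j|)^{-2}$ at the points $j\Delta$, $j\in\mathbb Z$. Put $h=\Pi*\phi$ and $g=h*Q$.

By the first quoted result, the density $\phi_0*Q$ is bounded away from zero on compact sets and is $O((1+|x|)^{-4})$. So $\Pi*\phi_0*Q$ lies between two positive multiples of $(1+|x|)^{-2}$. Convolving with $\phi_1$, we get $g>0$ and
\begin{equation}\label{eq:mod}
g(x-u)\le C(1+u^2)\,g(x)\qquad\text{for all }x,u .
\end{equation}

\emph{Step 2: approximation.} Let $\Xi$ be the space of bounded functions $\xi$ supported in $[-\sigma,\sigma]$ with $\int\xi=\int u\,\xi(u)\,du=0$. Put $f=g*\tau-g$. The ratios $f/g$ and $(h*\xi)/g$ are bounded. We claim that
\begin{equation}\label{eq:zero}
\inf_{\xi\in\Xi}\int(f-h*\xi)^2/g=0 .
\end{equation}
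It suffices to show that $\int Ff=0$ whenever $F\in L_2(g)$ satisfies $\int F\,(h*\xi)=0$ for all $\xi\in\Xi$. By \eqref{eq:mod}, $\int|F(x+u)|g(x)\,dx=O(1+u^2)$. By Tonelli's theorem and the lower bound for $\phi_0*Q$ on $[0,1]$, the function
\[
\Psi(y)=\int F(y+z)\,(\Pi*\phi_1)(dz)
\]
is defined almost everywhere and satisfies $\int_u^{u+1}|\Psi|=O(1+u^2)$. Let
\[
G(u)=\int\Psi(u+y)\,\phi_0(dy)=\int F(u+x)h(x)\,dx .
\]
This function is locally integrable, and $\int G\xi=0$ for all $\xi\in\Xi$.

Let $\varphi$ be smooth and supported in $[-\sigma/2,\sigma/2]$. For $|u|<\sigma/2$ we have $\varphi''(\cdot-u)\in\Xi$, so $\int G(u+y)\varphi''(y)\,dy=0$. By Lemma~\ref{le:4}, applied to $\varphi''$, this holds for all $u$. As $\varphi$ is arbitrary, $G''=0$ as a distribution, and $G$ is affine almost everywhere. The densities $Q*\tau$ and $Q$ have the same mean, so $\int Ff=\int G\,(Q*\tau-Q)=0$. This proves \eqref{eq:zero}.

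\emph{Step 3: two hypotheses.} Fix $\epsilon>0$ and choose $\xi\in\Xi$ for which the integral in \eqref{eq:zero} is at most $\epsilon$. Let $\alpha=(20n\epsilon)^{-1/2}$. For large $n$ we have $\alpha\le1$ and $\alpha|\xi|\le Q/2$. Compare
\begin{itemize}
\item the mixture $h$, with the centred error density $Q+\alpha\xi$;
\item the mixture $h'=(1-\alpha)h+\alpha\,h*\tau$, with the error density $Q$.
\end{itemize}
The observed densities are $g+\alpha\,h*\xi\ge g/2$ and $g+\alpha f$. Their $\chi^2$ divergence is at most $2\alpha^2\epsilon=1/(10n)$. By Pinsker's inequality, the two samples are at total variation distance less than $1/4$. On the other hand,
\[
\|h'-h\|^2=\frac{\|h*\tau-h\|^2}{20n\epsilon},
\]
and $h*\tau\ne h$ because $\hat h$ does not vanish near zero. Choose $\epsilon$ so that $\|h'-h\|^2>4A/n$.

For fixed $n$, both strict inequalities persist when $\Pi$ is conditioned on a sufficiently large finite set. This determines $J$. Any test between the two hypotheses errs with probability at least $3/8$ under one of them, which proves the first assertion.

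\emph{Step 4: the Gaussian kernel.} By translation and scaling, let $\phi$ be standard normal. We match moments. The orthonormal Legendre polynomials $P_m$ of $Q$ satisfy $|P_m|\le C^m$ on $[-\Delta-\sigma,\Delta+\sigma]$. For $k\ge1$, the polynomial
\[
p=\sum_{m\le k}\Big(\int P_m\,d(Q*\tau)\Big)P_m
\]
therefore satisfies $|p|\le C_2^k$ on $[-\sigma,\sigma]$, for some $C_2>1$. Put $\alpha=C_2^{-k}/2$. Then $Q'=(1-\alpha+\alpha p)Q$ is a probability density with the same first $k$ moments as $(1-\alpha)Q+\alpha\,Q*\tau$. In particular it is centred.

Compare the latent density $\phi$ with error $Q'$, and the latent density $(1-\alpha)\phi+\alpha\,\phi*\tau$ with error $Q$. We have the Hermite expansion $\phi(x-u)=\phi(x)\sum_mu^m\mathrm{He}_m(x)/m!$, with $\int|\mathrm{He}_m|\phi\le\sqrt{m!}$. So the two observed densities are at total variation distance at most $\sum_{m>k}(\Delta+\sigma)^m/\sqrt{m!}$. For $k=\lceil3\log n/\log\log n\rceil$ this is $n^{-3/2+o(1)}$, and the distance between the two samples tends to zero. The latent densities are at $L_2$ distance $\alpha\|\phi*\tau-\phi\|=n^{-O(1/\log\log n)}$. This completes the proof.

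\begin{thebibliography}{99}\small

\bibitem[Aragam and Tai(2023)]{AT}
Aragam, B., \& Tai, W. M. (2023). Tight bounds on the hardness of learning simple nonparametric mixtures. Conference on Learning Theory. arXiv:2203.15150.

\bibitem[Bellec(2017)]{Bel}
Bellec, P. C. (2017). Optimal exponential bounds for aggregation of density estimators. Bernoulli, 23(1), 219--248.

\bibitem[Bertin et al.(2011)]{BLR}
Bertin, K., Le Pennec, E., \& Rivoirard, V. (2011). Adaptive Dantzig density estimation. Annales de l'IHP Probabilit\'es et Statistiques, 47(1), 43--74.

\bibitem[Bing et al.(2022)]{BBSW}
Bing, X., Bunea, F., Strimas-Mackey, S., \& Wegkamp, M. (2022). Likelihood estimation of sparse topic distributions in topic models and its applications to Wasserstein document distance calculations. The Annals of Statistics, 50(6).

\bibitem[Bombieri(1971)]{Bom}
Bombieri, E. (1971). A note on the large sieve. Acta Arithmetica, 18, 401--404.

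\bibitem[Bunea et al.(2010)]{BTWB}
Bunea, F., Tsybakov, A. B., Wegkamp, M. H., \& Barbu, A. (2010). SPADES and mixture models. The Annals of Statistics, 38(4), 2525--2558.

\bibitem[Compton et al.(2026)]{CLMQZ}
Compton, S., Lugosi, G., Mourtada, J., Qian, J., \& Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

\bibitem[Dalalyan and Sebbar(2017)]{DS}
Dalalyan, A. S., \& Sebbar, M. (2017). Optimal Kullback--Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009.

\bibitem[de Branges(1968)]{dB}
de Branges, L. (1968). Hilbert Spaces of Entire Functions. Prentice-Hall.

\bibitem[Donoho and Johnstone(1994)]{DJ}
Donoho, D. L., \& Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. Biometrika, 81(3), 425--455.

\bibitem[Ingham(1934)]{Ing}
Ingham, A. E. (1934). A note on Fourier transforms. Journal of the London Mathematical Society, 9, 29--32.

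\bibitem[Jiang et al.(2015)]{JRRSW}
Jiang, X., Reynaud-Bouret, P., Rivoirard, V., Sansonnet, L., \& Willett, R. (2015). A data-dependent weighted LASSO under Poisson noise. arXiv:1509.08892.

\bibitem[McLachlan et al.(2019)]{McL}
McLachlan, G. J., Lee, S. X., \& Rathnayake, S. I. (2019). Finite mixture models. Annual Review of Statistics and Its Application, 6, 355--378.

\bibitem[Nakamura(1990)]{Nak}
Nakamura, T. (1990). Corrected score function for errors-in-variables models: Methodology and application to generalized linear models. Biometrika, 77(1), 127--137.

\bibitem[Pensky(2016)]{Pen}
Pensky, M. (2016). Solution of linear ill-posed problems using overcomplete dictionaries. The Annals of Statistics, 44(4). arXiv:1408.3386.

\bibitem[Pham Ngoc and Rivoirard(2013)]{PR}
Pham Ngoc, T. M., \& Rivoirard, V. (2013). The dictionary approach for spherical deconvolution. Journal of Multivariate Analysis, 115, 138--156.

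\bibitem[Sato(1999)]{Sato}
Sato, K. (1999). L\'evy Processes and Infinitely Divisible Distributions. Cambridge University Press.

\bibitem[Slawski and Hein(2013)]{SH}
Slawski, M., \& Hein, M. (2013). Non-negative least squares for high-dimensional linear models: Consistency and sparse recovery without regularization. Electronic Journal of Statistics, 7, 3004--3056.

\bibitem[Tsybakov(2009)]{Tsy}
Tsybakov, A. B. (2009). Introduction to Nonparametric Estimation. Springer.

\bibitem[van der Vaart(1991)]{vdV}
van der Vaart, A. W. (1991). On differentiable functionals. The Annals of Statistics, 19(1), 178--204.

\bibitem[Yang et al.(2019)]{YZWZ}
Yang, X., Zhang, H., Wei, H., \& Zhang, S. (2019). Sparse density estimation with measurement errors. arXiv:1911.06215.

\end{thebibliography}
\end{document}
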